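# Hitting Times with Relative Error in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Effective resistances and hitting times give a graph neural network information about connectivity far outside its receptive field. All effective resistances of an undirected graph can be sketched to relative error in nearly linear time. For hitting times, the guarantee available in that time is an additive error proportional to the *largest* hitting time in the graph, which can exceed the value being estimated by a polynomial factor. We close this gap. For any weighted undirected graph with $m$ edges, we build in $\widetilde O(m/\epsilon^2)$ time a data structure that returns the hitting time of any ordered pair within a factor $1\pm\epsilon$, in $\widetilde O(1/\epsilon^2)$ time. No assumption on expansion, mixing time or degrees is needed.

## 1 Introduction

The hitting time $H_{uv}$ is the expected length of a random walk from $u$ until its first visit to $v$. Velingker, Sinop, Ktena, Veličković and Gollapudi [1] use hitting times as edge features in message passing neural networks (MPNNs), and show that this takes the networks beyond the 1-WL test. To compute the features at scale, they give an $\widetilde O(m/\epsilon^2)$-time sketch satisfying
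$$|\widehat H_{uv}-H_{uv}|\le 3\epsilon H_{\max},\qquad H_{\max}=\max_{x,y}H_{xy}$$
for all pairs [1, Theorem 4.4].

This error can be much larger than the feature. On an $n$-node path, hitting times along edges lie between $1$ and $2n$, while $H_{\max}=(n-1)^2$. The obstacle is cancellation: the sketch estimates an inner product of long vectors that may be nearly orthogonal. To our knowledge, the fastest known ways to get relative error on every edge of a general graph are to solve one system per target, in $\widetilde O(mn)$ time, or to invert the Laplacian.

**Contributions:** We obtain
$$|\widehat H_{uv}-H_{uv}|\le \epsilon H_{uv}\qquad\text{for all }u,v,$$
with $\widetilde O(m/\epsilon^2)$ preprocessing time and $\widetilde O(1/\epsilon^2)$ query time (Theorem 4.10). In particular, all edge features can be computed to relative error in $\widetilde O(m/\epsilon^2)$ total time. One ingredient is a simple algorithm for the hitting times from one *source* to all targets (Corollary 4.2).

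We also clarify what these features add to an MPNN. At unlimited depth they distinguish exactly the same nodes as effective resistances (Theorem 3.2). However, they can save $\Omega(n)$ layers, even when known only to small constant relative error.

## 2 Related Work

The closest result is the additive bound of [1]. It combines Tetali's formula [4] with the resistance sketch of Spielman and Srivastava [2]. Later work on resistances improves the dependence on accuracy [11] and supports graph updates [12, 13]. These results approximate the sum $H_{uv}+H_{vu}$, which gives no relative guarantee for the smaller term.

Zhang et al. [6] approximate the hitting time of every node from the stationary distribution in nearly linear time. Cohen et al. [7] compute individual hitting times, and sketch all commute times, in directed graphs. Haris et al. [8] estimate one hitting time locally, with additive error and a cost that depends on the mixing time. Entrywise solvers [9, 10] give relative accuracy for one right-hand side, or for a whole inverse at quadratic or greater cost. Resistances and hitting times between all pairs are studied as encodings in [19, 20], whereas Theorem 3.2 concerns edge features.

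We use several standard tools. Green's functions and electrical networks are covered in [14]. The Doob transform is classical and was recently used for resistance data structures in [13]. Our hierarchical partition follows Bartal [15], and keeping only the points that are padded at every scale follows Mendel and Naor [16]. Recovering a majority item bit by bit comes from streaming algorithms [17]. The plan of recursing on targets while shrinking the relevant graph resembles distance sensitivity oracles, such as that of Harada et al. [18].

## 3 Affinity Measures and Stopped Walks

Let $G=(V,E)$ be connected and undirected, with $n\ge2$ nodes, $m$ edges and weights in $[1,U]$ summing to $M$. Its Laplacian is $L=D-A$, and its stationary distribution is $\pi_u=D_{uu}/2M$.

Put $N=nU/\epsilon$. The notation $\widetilde O$ hides powers of $\log N$. All randomized statements hold with probability $1-N^{-c}$, for any fixed $c$. Running times count arithmetic operations.

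### 3.1 Hitting Times and Heights

Let $\tau_S\ge0$ be the first time the walk $(X_j)$ is in $S$. Define $h_S(u)=\mathbb E_u\tau_S/2M$, so that $h_v(u)=H_{uv}/2M$. The effective resistance $\mathsf{Res}(u,v)=h_v(u)+h_u(v)$ is a metric bounded by $n$, and all diameters refer to it. Note that $h_S(u)\ge1/2M$ for $u\notin S$.

Let $\mathbf r_v$ be the resistive embedding, so $\|\mathbf r_u-\mathbf r_v\|^2=\mathsf{Res}(u,v)$, and let $\mathbf p=\sum_u\pi_u\mathbf r_u$. We call $\eta(v)=\|\mathbf r_v-\mathbf p\|^2$ the *height* of $v$; the resulting order on nodes goes back to [5]. The identity $h_v(u)=\langle\mathbf r_v-\mathbf r_u,\mathbf r_v-\mathbf p\rangle$ of [1, Lemma 4.3] becomes
$$2h_v(u)=\mathsf{Res}(u,v)+\eta(v)-\eta(u).\tag{1}$$
Thus $\eta(v)-\eta(u)=h_v(u)-h_u(v)$, which is at most $\mathsf{Res}(u,v)$ in absolute value. The strong Markov property gives
$$h_S(u)\ge \Pr\nolimits_u[\tau_{S'}\le\tau_S]\,\min_{x\in S'}h_S(x),\tag{2}$$
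$$h_v(u)\le h_S(u)+\max_{x\in S}h_v(x).\tag{3}$$

The targets that one node reaches quickly lie close to a line, parametrized by height.

**Lemma 3.1.** *For all $u,v,v'$, we have $\mathsf{Res}(v,v')\le|\eta(v)-\eta(v')|+2h_v(u)+2h_{v'}(u)$.*

Proofs not given in the text are in Appendix A.

### 3.2 Walks Stopped at a Boundary

For a *domain* $P\subsetneq V$, let $\partial P$ be its set of outside neighbors, $\mathrm{vol}(P)$ the sum of its unweighted degrees, and $\sigma=\tau_{V\setminus P}$. Let $g_P=(L_{PP})^{-1}$, extended by zero, and $q(u,v)=\Pr_u[\tau_v<\sigma]$. Since $g_P(v,v)$ is the resistance from $v$ to $V\setminus P$,
$$g_P(u,v)=q(u,v)\,g_P(v,v)\le q(u,v)\,\mathsf{Res}(v,w)\qquad(w\notin P).\tag{4}$$

A function $\phi$ on $\partial P$ has two useful extensions to $P$:
$$\mathcal H\phi(u)=\mathbb E_u\phi(X_\sigma),\qquad \mathcal E\phi=h_{V\setminus P}+\mathcal H\phi.$$
Each takes one solve in $L_{PP}$. From $Lh_v=\pi-\mathbf 1_v$ we get
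$$\mathcal Eh_v=h_v+g_P(\cdot,v).\tag{5}$$

For $v\in P$ and a function $\psi$ on $P$, write $\psi^v=\psi-q(\cdot,v)\psi(v)$. Stopping the walk at $v$ shows that
$$(\mathcal H\phi)^v(u)=\mathbb E_u[\phi(X_\sigma);\,\sigma<\tau_v],\qquad(\mathcal E\phi)^v=h_{(V\setminus P)\cup\{v\}}+(\mathcal H\phi)^v.\tag{6}$$
In particular $(\mathcal Eh_v)^v=h_v$. All coefficients in (6) are nonnegative, so relative errors on the boundary are not amplified inside the domain.

### 3.3 Hitting Times vs. Effective Resistances

As usual, we model the distinguishing power of MPNNs by color refinement. An oriented edge $(u,v)$ is labeled with its weight and with either $\mathsf{Res}(u,v)$ or $(H_{uv},H_{vu})$. The proof of [1, Theorem 3.7] observes that the second labeling is at least as strong as the first. The converse also holds.

**Theorem 3.2.** *The two labelings give the same stable partition of $V$.*

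*Proof.* Hitting times determine resistances. It therefore suffices to show that the stable partition for resistances is also stable for hitting times.

Evaluating $Lh_v=\pi-\mathbf 1_v$ at $v$ and using (1) gives
$$(L\eta)(v)=2(1-\pi_v)-\sum_uA_{uv}\mathsf{Res}(u,v).$$
By stability, the right side is constant on each class. The space of such functions is preserved by $L$, and hence by $L^\dagger$, which is a polynomial in $L$. So $\eta$ is constant on each class. By (1), the hitting times on an edge are then determined by its resistance and the classes of its ends. ∎

The advantage of hitting times lies in depth. On the path $1,\dots,n$ every edge has resistance $1$, so separating node $n/4$ from node $n/2$ by resistances takes $\Omega(n)$ rounds. Since $H_{i,i+1}=2i-1$, the incoming hitting times at these nodes are about $\{n/2,3n/2\}$ and $\{n,n\}$. One round separates them, even with relative error $1/10$.

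The estimator of [1] needs dimension $\Omega(n)$ to bring its standard deviation down to this level. With $k$ Gaussian rows, its variance on an edge is at least $4M^2\,\mathsf{Res}(u,v)\,\eta(v)/k=\Omega(n^3/k)$.

## 4 Efficient Computation of Hitting Times

We divide the targets into successively smaller clusters. Each cluster has a domain, outside of which its hitting times are already known. Linear solves inside the domain provide further values, and the domain shrinks. The main task is to keep each node in only $\widetilde O(1)$ domains at a time.

We describe the algorithm with exact solves. Appendix B accounts for solver error.

### 4.1 Sketching Hitting Probabilities

An *SDDM matrix* is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums. We use two known results.

- **Solvers [3].** For an SDDM matrix $\mathbf S$ with $e$ nonzeros, $\mathbf S^{-1}b$ can be computed to relative error $\mu$ in the $\mathbf S$-norm in expected time $e\log^{O(1)}(2e)\log(1/\mu)$.
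- **Johnson–Lindenstrauss** (see [1, Section 4.1]). For $N^{O(1)}$ fixed vectors, a scaled Gaussian matrix $\Pi$ with $O(\xi^{-2}\log N)$ rows preserves squared norms within a factor $1\pm\xi$. It preserves each $\langle x,y\rangle$ within $\frac\xi2(\|x\|^2+\|y\|^2)$.

Every sketch uses fresh randomness. A *factored matrix of rank $r$* is stored as a vector in $\mathbb R^r$ for each row and each column, and its entries are their inner products.

**Lemma 4.1.** *Let $\mathbf S$ be SDDM with $e$ nonzeros and eigenvalues in $[N^{-O(1)},N^{O(1)}]$. Put $g=\mathbf S^{-1}$ and $q(u,v)=g(u,v)/g(v,v)$. Each of the following can be computed in $\widetilde O(e/\xi^2)$ time:*

*(a) a factored matrix $\widehat q$ of rank $\widetilde O(\xi^{-2})$ with $|\widehat q(u,v)-q(u,v)|\le\xi$ for all $u,v$;*

*(b) for a given $w$, values with $|\widehat q(w,v)-q(w,v)|\le\xi\,(1-q(w,v))$ for all $v$.*

Part (b) is where we avoid cancellation. Its proof writes $g(v,v)-g(w,v)$ as a squared distance plus an explicit nonnegative term.

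**Corollary 4.2.** *For a given source $s$, all $H_{sv}$ can be computed within a factor $1\pm\xi$ in $\widetilde O(m/\xi^2)$ time.*

### 4.2 Clusters and Hubs

Put $\rho_j=n16^{-j}$.

**Lemma 4.3.** *There is a power of sixteen $\kappa=\widetilde O(1)$, $\kappa\ge16$, with the following property. Given a nonempty $T_0\subseteq V$, one can find in $\widetilde O(m)$ time a set $T\subseteq T_0$ with $|T|\ge|T_0|/2$ and nested partitions $\mathcal Q_0=\{V\},\mathcal Q_1,\dots$ such that:*

- *each cell of $\mathcal Q_j$ has diameter at most $\rho_j$;*
- *each $v\in T$ is at resistance at least $\rho_j/\kappa$ from every node outside its cell of $\mathcal Q_j$.*

We call $j$ the *scale*. All cells are singletons after $O(\log N)$ scales. The nodes of $T$ are the *targets*.

For each *level* $i=1,\dots,\lfloor\log_2|T|\rfloor$, call a cell *heavy* if it contains more than $|T|/2^i$ targets. A level-$i$ *cluster* is a nonempty set $C=T\cap Q$, where the cell $Q\in\mathcal Q_j$ is not heavy but its parent is. We write $\rho_C=\rho_j$. At level $0$ the only cluster is $T$, with cell $V$ and $\rho_T=n$. Each level partitions $T$ and refines the previous level, and the last level consists of singletons.

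Choose one node from each heavy cell that has no heavy child. These nodes form the set $W_i$ of *hubs*. The chosen cells are disjoint, so $|W_i|<2^i$. Every heavy cell contains a hub. Hence each level-$i$ cluster $C$ has a hub $w\in W_i$ with
$$\operatorname{diam}(C\cup\{w\})\le16\rho_C.\tag{7}$$

Fix the parameters
$$\ell=\lceil\log_2n\rceil+3,\qquad\beta=1600\kappa^2,\qquad K=16\beta^2,\qquad K'=100K\ell,\qquad t_C=\rho_C/\beta.$$
At a polylogarithmic cost we may assume $\epsilon\le1/(100\beta)$. Put $\delta=\epsilon/(100\ell)$.

**Definition 4.4 (Tight Domain).** For $i\ge1$, a domain $P$ is *tight* for a level-$i$ cluster $C$ if it avoids $W_i$ and every $u\in P$ satisfies

- (T1) $\min_{v\in C}h_v(u)\le\rho_C/(8\kappa)$;
- (T2) $h_C(u)\le K'\rho_C\Pr_u[\tau_C<\tau_{W_i}]$.

**Lemma 4.5.** *If some level-$i$ clusters are each given a tight domain, then every node lies in at most $\Delta=O(\kappa K'\log^2N)$ of these domains.*

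*Proof.* Fix a node $u$ and one of the $O(\log N)$ possible values $\rho$ of $\rho_C$. For each such cluster whose domain contains $u$, choose $v_C\in C$ attaining the minimum in (T1).

These nodes are at pairwise resistance at least $\rho/\kappa$. By Lemma 3.1, their heights differ by at least $\rho/(2\kappa)$. Sort them by decreasing height and keep every $10\kappa K'$-th one, so that consecutive heights differ by at least $5K'\rho$.

Let $C,C'$ be consecutive kept clusters, and let $w$ be the hub of $C$ from (7). For $x'\in C'$,
$$h_{v_C}(x')\ge\eta(v_C)-\eta(x')\ge(5K'-1)\rho.$$
By (3) and (7), both $h_C(x')$ and $h_w(x')$ are at least $(5K'-17)\rho\ge4K'\rho$.

Write $a_C=\Pr_u[\tau_C<\tau_{W_i}]$. Using (2), (T2) and (7),
$$a_{C'}\le\Pr\nolimits_u[\tau_{C'}<\tau_C]+a_C\max_{x\in C}\Pr\nolimits_x[\tau_{C'}<\tau_w]\le\frac{K'\rho\,a_C+16\rho\,a_C}{4K'\rho}\le\frac{a_C}2.$$
If $u\in C$ then $a_C=1$. Otherwise (T2) gives $a_C\ge1/(2MK'n)$. So only $O(\log N)$ clusters were kept. ∎

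### 4.3 Extending Boundary Values

On the boundary of a domain we store two descriptions of the hitting times. One is accurate and has low rank. The other is crude but has nonnegative coefficients, and it tells us how to rescale the graph before sketching.

**Definition 4.6 (State).** An *$(\epsilon',\lambda)$-state* for a cluster $C$ consists of:

- a domain $P$ and a set $Y\subseteq V\setminus P$, with $C\subseteq P\cup Y$;
- a factored matrix $f$ on $(\partial P\cup Y)\times C$, with $|f(y,v)-h_v(y)|\le\epsilon'h_v(y)$;
- nonnegative functions $\alpha_0$ and $\alpha_w$ $(w\in Y)$ on $\partial P$.

For all $y\in\partial P$, $v\in C$ and nonempty $S\subseteq C$, we require

- (S1) $\alpha_0(y)+\sum_w\alpha_w(y)h_v(w)\le\lambda h_v(y)$;
- (S2) $h_S(y)\le K\alpha_0(y)+\sum_w\alpha_w(y)h_S(w)$;
- (S3) $\alpha_0(y)/t_C+\sum_w\alpha_w(y)\ge1$.

In the next three lemmas, the input state has $\epsilon'\le\epsilon/2$, $1\le\lambda\le3$, $|Y|=\widetilde O(1)$ and rank $\widetilde O(\epsilon^{-2})$. Each operation takes $\widetilde O((\mathrm{vol}(P)+|C|)/\epsilon^2)$ time.

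**Lemma 4.7 (Extension).** *(a) One can extend $f$ to all rows $u\in P$ so that*
$$|f(u,v)-h_v(u)|\le(\epsilon'+\delta)h_v(u)+\delta\,g_P(u,v)/\beta.$$
*The rank grows by an additive $\widetilde O(\epsilon^{-2})$, independent of its current value.*

*(b) For a given $w\in P$, one can compute all $h_v(w)$, $v\in C$, with relative error $\epsilon'+\delta$.*

### 4.4 Shrinking the Domains

Lemma 4.7(a) gives relative accuracy wherever $g_P(u,v)$ is not much larger than $h_v(u)$. The next two operations remove such nodes and together make the domain tight. Neither changes $Y$.

**Lemma 4.8 (Splitting).** *Let $C$ be a level-$(i-1)$ cluster whose cell is heavy at level $i$, with an $(\epsilon',\lambda)$-state whose domain $P$ avoids $W_i$. One can compute $(\epsilon'+17\delta,\lambda)$-states for all level-$i$ clusters $C'\subseteq C$, with domains $P'\subseteq P$ satisfying (T1). Each node lies in $\widetilde O(1)$ of these domains. The extended matrix $f$ has relative error $\epsilon'+17\delta$ on each $(P\setminus P')\times C'$.*

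**Lemma 4.9 (Pruning).** *Let $C$ be a level-$i$ cluster, $i\ge1$, with an $(\epsilon',\lambda)$-state whose domain $P$ avoids $W_i$. One can compute an $(\epsilon'+2\delta,(1+1/\ell)\lambda)$-state with a domain $P'\subseteq P$ satisfying (T2). The extended matrix $f$ has relative error $\epsilon'+2\delta$ on $(P\setminus P')\times C$.*

### 4.5 Fast Computation for All Pairs

**Theorem 4.10.** *Given $G$ and $\epsilon\in(0,1)$, one can build in $\widetilde O(m/\epsilon^2)$ time a data structure that stores $\widetilde O(1/\epsilon^2)$ numbers per node. On a query $(u,v)$ it returns $\widehat H_{uv}$ in $\widetilde O(1/\epsilon^2)$ time. With high probability,*
$$|\widehat H_{uv}-H_{uv}|\le\epsilon H_{uv}\qquad\text{for all }u,v\in V.$$

*Proof.* The algorithm works in passes. Given the set $T_0$ of unfinished targets, initially $V$, a pass finishes at least a quarter of them. Hence $O(\log n)$ passes suffice.

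*One pass.* Apply Lemma 4.3 to $T_0$ and choose any node $s$. Take $P=V\setminus\{s\}$, $Y=\{s\}$, $\alpha_s(s)=1$ and $\alpha_0(s)=0$. Corollary 4.2 supplies $f(s,\cdot)$, giving a $(\delta,1)$-state for $T$.

For $i=1,\dots,\lfloor\log_2|T|\rfloor$, process each surviving level-$(i-1)$ cluster as follows.

1. If $|P\cap W_i|>4\Delta\ell$, discard the cluster and leave its targets to a later pass.
2. Otherwise compute the row of each $w\in P\cap W_i$ by Lemma 4.7(b), and add it to $f$ as a rank-one term. Move these nodes from $P$ to $Y$. Set $\alpha_w(w)=1$ and all other new coefficients to zero. Conditions (S1)–(S3) hold trivially at these nodes and are unchanged elsewhere.
3. If the cell of the cluster is now heavy, apply Lemma 4.8. If not, the cluster is also a level-$i$ cluster and already satisfies (T1).
4. Apply Lemma 4.9 to each resulting cluster.

After the last level, each surviving cluster is a singleton $\{v\}$. On its domain, compute $(\mathcal Ef(\cdot,v))^v$ if $v\in P$, and $\mathcal Ef(\cdot,v)$ otherwise. By (5) and (6), this approximates $h_v$ with no additional relative error.

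*Parameters.* A level adds at most $20\delta$ to $\epsilon'$, so $\epsilon'\le21\ell\delta\le\epsilon/2$ throughout. Also $\lambda\le(1+1/\ell)^\ell<3$ and $|Y|\le1+4\Delta\ell^2$. The rank grows additively and stays $\widetilde O(\epsilon^{-2})$. The hypotheses of Lemmas 4.7–4.9 therefore always hold.

*Time.* After step 4 all domains are tight, so by Lemma 4.5 their volumes sum to at most $2\Delta m$. Within a level, step 3 increases this sum by a factor $\widetilde O(1)$, and step 4 restores the bound. Each level thus takes $\widetilde O(m/\epsilon^2)$ time.

*Progress.* At the start of level $i$, each of the fewer than $2^i$ hubs lies in at most $\Delta$ domains. Step 1 therefore discards at most $2^i/(4\ell)$ clusters, each with at most $|T|/2^{i-1}$ targets. Over all levels at most $|T|/2$ targets are discarded, so at least $|T_0|/4$ are finished.

*Queries.* Keep the initial row $f(s,\cdot)$, the final solutions, and the matrices computed in steps 2–4. Each node records the steps whose input domain contains it, together with its row and column vectors. By the overlap bounds, this is $\widetilde O(\epsilon^{-2})$ numbers per node.

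Return $0$ if $u=v$. Otherwise consider the pass that finishes $v$. The domains of the clusters containing $v$ form a decreasing sequence of length $O(\ell)$. Either $u=s$, or $u$ is in the final domain, or $u$ is removed at a unique step. In each case the corresponding stored entry approximates $h_v(u)$ with relative error at most $\epsilon$. The records of $u$ and $v$ identify this entry, and we return $2M$ times its value. ∎

## 5 Conclusions

Up to polylogarithmic factors, hitting times in undirected graphs can be sketched with the same running time and relative accuracy that Spielman and Srivastava obtained for effective resistances. The hidden factors in Theorem 4.10 are much larger than those in [1], and we have not implemented the construction. The single-source algorithm is far simpler, needing $O(\epsilon^{-2}\log N)$ solves and one sweep. Our proof relies on the height function, so directed graphs would need a different argument.

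## A Omitted Proofs

### Proof of Lemma 3.1

A walk from $u$ meets one of $v,v'$ first. Applying (2) in both directions and adding gives
$$h_v(u)+h_{v'}(u)\ge\min\{h_v(v'),h_{v'}(v)\}.$$
By (1), this minimum equals $\frac12\big(\mathsf{Res}(v,v')-|\eta(v)-\eta(v')|\big)$. ∎

### Proof of Lemma 4.1

It suffices to obtain errors $O(\xi)$ for small $\xi$. View $\mathbf S$ as a Laplacian with an extra absorbing node, at which all functions are zero. Write $\mathbf S=B^TB$, where $B$ is the weighted incidence matrix. The vectors $x_v=Bg\mathbf 1_v$ satisfy $\langle x_u,x_v\rangle=g(u,v)$, and all $\Pi x_v$ are found with one solve per row of $\Pi$. A first sketch gives $\widehat g_v=(1\pm\xi)g(v,v)$.

(a) Using $\widehat g$, divide the nodes into $O(\log N)$ classes, in each of which $g(v,v)$ varies by a factor at most $4$. Fix a class $Z$. Let $\bar x_u$ be the expectation of $x_z$, where $z$ is the first node of $Z$ visited from $u$; a walk that is absorbed first contributes zero.

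For $v\in Z$, the function $g(\cdot,v)$ is harmonic outside $Z$, so $\langle\bar x_u,x_v\rangle=g(u,v)$. By convexity, $\|\bar x_u\|^2\le4g(v,v)$. Hence
$$\langle\Pi\bar x_u,\Pi x_v\rangle/\widehat g_v=q(u,v)\pm O(\xi).$$
The vectors $\Pi\bar x_u$ are harmonic extensions of the $\Pi x_z$ and take one more solve per row. Concatenate the factors of all classes, with the column vector of $v$ set to zero outside its own class.

(b) Put $\phi=g\mathbf 1_w$, so that $0\le\phi\le\phi(w)$. For $0\le\theta\le\phi(w)$, let $y_\theta=B\min(\phi,\theta)$. Then $\langle x_v,y_\theta\rangle=\min(\phi(v),\theta)$. Taking $\theta=\phi(v)$ gives
$$g(v,v)-g(w,v)=\|x_v-y_\theta\|^2+\big(\theta-\|y_\theta\|^2\big).\tag{8}$$

Each coordinate of $y_\theta$ lies between zero and the corresponding coordinate of $x_w=B\phi$. Therefore $\|y_\theta\|^2\le\langle x_w,y_\theta\rangle=\theta$, and both terms in (8) are nonnegative. Sketching the first term and computing the second gives relative error $\xi$. Dividing by $\widehat g_v$ yields $1-q(w,v)$ with relative error $O(\xi)$.

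Each coordinate of $y_\theta$ is piecewise linear in $\theta$, with at most two breakpoints. Sweep the sorted breakpoints, maintaining the coefficients of the linear function $\Pi y_\theta$ and the quadratic function $\|y_\theta\|^2$. This evaluates both at every $\theta=\phi(v)$ in $\widetilde O(e/\xi^2)$ time. ∎

### Proof of Corollary 4.2

Apply Lemma 4.1(b) to $L+\gamma D$ with $\gamma=\xi/(2Mn)$. Here $q(s,v)=\mathbb E_s(1+\gamma)^{-\tau}$, where $\tau=\tau_v$. Taylor's theorem gives
$$\gamma\tau-\gamma^2\tbinom{\tau+1}2\le1-(1+\gamma)^{-\tau}\le\gamma\tau.$$
By the Markov property,
$$\mathbb E_s\tbinom{\tau+1}2=\sum_{j\ge0}\mathbb E_s[\tau-j;\,\tau>j]\le H_{\max}H_{sv}.$$
Since $H_{\max}\le2Mn$, we get $(1-q(s,v))/\gamma=(1\pm\xi)H_{sv}$. Rescale $\xi$. ∎

### Proof of Lemma 4.3

Let $J=O(\log N)$ be least with $\rho_J<1/M$. Distinct nodes are at resistance at least $1/M$, so singleton cells work for all $j\ge J$.

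Sketching the resistive embedding [2] gives points $z_v\in\mathbb R^d$, with $d=O(\log N)$, whose squared distances are within a factor $2$ of the resistances. For $1\le j<J$, partition these points by a grid of side $a_j=\sqrt{\rho_j/2d}$. Give all grids the same uniform shift in $[0,a_1]^d$. They are nested because $a_{j+1}=a_j/4$, and their cells have resistance diameter at most $\rho_j$.

With probability at least $3/4$, a given $z_v$ is at distance at least $a_j/(8dJ)$ from every hyperplane of the $j$-th grid, for all $j$. Such a node is at resistance at least $\rho_j/(256d^3J^2)$ from every node outside its cell. Let $T$ consist of these nodes of $T_0$, and round $256d^3J^2$ up to get $\kappa$. By Markov's inequality, $|T|\ge|T_0|/2$ with probability at least $1/2$. Trying $O(\log N)$ shifts finishes the proof. ∎

### Proof of Lemma 4.7

Define functions on $P$ by
$$\chi_0=\mathcal E\alpha_0,\qquad\chi_w=\mathcal H\alpha_w,\qquad\Gamma_v=\chi_0+\sum_{w\in Y}h_v(w)\chi_w.$$
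Extending (S1) and (S2) into $P$ gives
$$\Gamma_v\le\lambda\,\mathcal Eh_v,\qquad h_S\le\mathcal Eh_S\le K\chi_0+\sum_wh_S(w)\chi_w.\tag{9}$$

Compute $F_v=\mathcal Ef(\cdot,v)$ in factored form, by extending each coordinate of the row vectors harmonically and adding the rank-one term $h_{V\setminus P}$. If $v\notin P$, then $F_v=(1\pm\epsilon')h_v$ by (5), and we use this value. If $v\in P$, then (6) gives
$$F_v(u)-q(u,v)F_v(v)=(1\pm\epsilon')h_v(u).\tag{10}$$
It remains to estimate $q(u,v)F_v(v)$.

*Choosing a scaling.* Put $\psi_0=\chi_0$ and $b_0=1$. For $w\in Y$, put $\psi_w=\chi_w+\chi_0/n$ and $b_w=h_v(w)\le n$. The functions $\psi_j$ do not depend on $v$. All $\chi_j$ and $\chi_j^v$ are nonnegative, so (5), (6), (9) and (S1) give, for every $j$,
$$b_j\psi_j\le\Gamma_v\le3\big(h_v+g_P(\cdot,v)\big),\qquad b_j\psi_j^v\le\Gamma_v^v\le3h_v.\tag{11}$$
Moreover, (9) gives $F_v(v)\le2K\Gamma_v(v)\le2K\sum_jb_j\psi_j(v)$.

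Using the stored values $f(w,v)$, choose an index $j=j(v)$ that maximizes $b_j\psi_j(v)$ within a factor $2$. Write $b=b_j$ and $\psi=\psi_j$. Then
$$F_v(v)/\psi(v)\le\Lambda b,\qquad\Lambda=4K(|Y|+1).\tag{12}$$

*Sketching after scaling.* Let $\Psi=\operatorname{diag}(\psi)$. Since $L_{PP}\psi\ge\pi/n$ on $P$, the Doob transform $\Psi L_{PP}\Psi$ is SDDM. Its eigenvalues are polynomially bounded (see Appendix B). Its hitting probabilities are $q_\psi(u,v)=q(u,v)\psi(v)/\psi(u)$.

Apply Lemma 4.1 to each of the $|Y|+1$ transforms with $\xi=\delta/(3\beta\Lambda)$. Estimate $q(u,v)F_v(v)$ by
$$\psi(u)\,\widehat q_\psi(u,v)\,F_v(v)/\psi(v).$$
By (11) and (12), the error in case (a) is at most
$$\xi\Lambda b\,\psi(u)\le\tfrac\delta\beta\big(h_v(u)+g_P(u,v)\big).$$
In case (b) it is at most
$$\xi\Lambda b\,\psi(w)\big(1-q_\psi(w,v)\big)=\xi\Lambda b\,\psi^v(w)\le\delta h_v(w).$$
Together with (10), these give the two error bounds.

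For each $j$, the estimate in (a) rescales the rows and columns of a factored matrix. Set its columns to zero unless $j(v)=j$, and its rows to zero outside $P$. The added rank is $\widetilde O((|Y|+1)\xi^{-2})=\widetilde O(\epsilon^{-2})$. ∎

### Proof of Lemma 4.8

Extend $f$ by Lemma 4.7(a). Since $|C|\le2|T|/2^i$, the cell of $C$ contains at most one heavy cell at each scale. We treat these $O(\log N)$ cells separately.

Fix one, and let $Z$ be the union of the level-$i$ clusters having it as parent. These clusters share the values $\rho=\rho_{C'}$ and $t=t_{C'}$. We have $\operatorname{diam}Z\le16\rho$ and $t_C\ge16t$. For $v\in Z$, (4) and (7) give $g_P(u,v)\le16\rho$, so
$$|f(u,v)-h_v(u)|\le(\epsilon'+\delta)h_v(u)+16\delta t\le\epsilon\,(h_v(u)+t).\tag{13}$$

*Slabs and fine cells.* Fix $z\in Z$. By (13) and $\epsilon\le1/(100\beta)$, the value $f(z,v)-f(v,z)$ estimates $\eta(v)-\eta(z)$ within $t/3$, for every $v\in Z$. Bins of width $t/3$ divide $Z$ into $O(\beta)$ *slabs*, in each of which heights differ by at most $t$.

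Call the cells at the scale $j$ with $\rho_j=\rho/(16\kappa)$ *fine*. Targets in different fine cells are at resistance at least $100t$. Give each fine cell meeting $Z$ an $O(\log n)$-bit name and a representative in $Z$.

*Candidates.* Each $u\in P$ receives two kinds of candidate fine cells.

1. Take every fine cell containing some $v\in Z$ with $f(w,v)\le17t$ for some $w\in Y$. This list is the same for all $u$. Such a $v$ has $h_v(w)\le18t$. By Lemma 3.1, two such targets with the same $w$ and the same slab are at resistance at most $73t$, so they share a fine cell. The list therefore has $O(\beta|Y|)$ cells.
2. For each slab $S$ and each bit position, compute the probability that $\tau_S<\sigma$ and the fine cell of $X_{\tau_S}$ has that bit equal to $1$. One solve does this for all starting nodes $u$. Round these probabilities to bits, and take the fine cell with the resulting name, if there is one.

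For each candidate, with representative $c$, put $u$ in the domain of the cluster containing $c$ if $f(u,c)\le\rho/(10\kappa)$. Then (13) gives (T1). Each $u$ has $\widetilde O(1)$ candidates, which proves the overlap and time bounds.

*No small hitting time is lost.* Suppose $u\in P$, $v\in C'\subseteq Z$ and $h_v(u)<t$. We claim that $u\in P'$. If $h_v(w)\le16t$ for some $w\in Y$, the fine cell of $v$ is a candidate of the first kind.

Otherwise $v\notin Y$, so $v\in P$. Conditions (S1) and (S3), with $t_C\ge16t$, give $h_v\ge16t/3>5t$ on $\partial P$. Let $S$ be the slab of $v$. By (1), every $x\in S$ outside the fine cell of $v$ also has $h_v(x)\ge99t/2>5t$.

By (2), with probability at least $4/5$ the walk from $u$ reaches $v$ before $\partial P$ and before any such $x$. On this event it enters $S$ before time $\sigma$, in the fine cell of $v$. Every bit is therefore rounded correctly, and that cell is a candidate of the second kind.

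In both cases the representative $c$ lies in $C'$, and (3) gives $h_c(u)\le t+\rho/(16\kappa)\le\rho/(15\kappa)$. By (13), $u$ passes the test. This proves the claim.

Consequently $h_v(u)\ge t$ on $(P\setminus P')\times C'$, where (13) gives relative error $\epsilon'+17\delta$. The claim with $u=v$ also shows $C'\subseteq P'\cup Y$.

*The new states.* Restrict $f$ to the required rows and columns. Old boundary nodes keep their coefficients, and (S3) persists because $t\le t_C$. At a new boundary node $y\in P\setminus P'$, fix any $c\in C'$ and set
$$\alpha_w(y)=0\quad(w\in Y),\qquad\alpha_0(y)=\max\{t,\;f(y,c)/(4\beta)\}.$$
The values $h_v(y)$, $v\in C'$, are at least $t$ and differ by at most $\rho=\beta t$. Their ratios are thus at most $2\beta$. It follows that $\alpha_0(y)\le h_v(y)\le16\beta^2\alpha_0(y)$ for all $v\in C'$. Together with $\alpha_0(y)\ge t$, this gives (S1)–(S3). ∎

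### Proof of Lemma 4.9

Extend $f$ by Lemma 4.7(a). In the notation of (9), compute
$$\underline\Gamma=\chi_0+\tfrac12\sum_{w\in Y}\chi_w\min_{v\in C}f(w,v).$$
Then $\underline\Gamma\le\Gamma_v$ for every $v\in C$. Since $h_C(w)\le\min_vh_v(w)$, (9) also gives $h_C\le K\underline\Gamma$.

Remove from $P$ every node $u$ with
$$64\ell\rho_C\Pr\nolimits_u[\tau_C<\sigma]\le\underline\Gamma(u).$$
Since $\sigma\le\tau_{W_i}$, the remaining nodes satisfy (T2).

For a removed node $u$ and any $v\in C$, equations (4), (7), (9) and (5) give
$$g_P(u,v)\le16\rho_C\Pr\nolimits_u[\tau_C<\sigma]\le\frac{\Gamma_v(u)}{4\ell}\le\frac3{4\ell}\big(h_v(u)+g_P(u,v)\big).$$
As $\ell\ge3$, this implies $g_P(u,v)\le h_v(u)/\ell$. The extended matrix therefore has relative error $\epsilon'+2\delta$ at $u$. No target $v\in C\cap P$ is removed, since $g_P(v,v)>0=h_v(v)$.

At each new boundary node set $\alpha_0=\chi_0$ and $\alpha_w=\chi_w$. There $\Gamma_v\le\lambda(h_v+g_P(\cdot,v))\le\lambda(1+1/\ell)h_v$, which is (S1). Condition (S2) is the second part of (9). Condition (S3) follows by averaging the old (S3) over $X_\sigma$. ∎

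## B Accuracy of the Linear Solves

We check that entrywise error $\mu=N^{-c}$ in each solve suffices, for a large constant $c$.

*The systems are well conditioned.* Every SDDM matrix used is a principal submatrix of $L_{PP}$, $L+\gamma D$ or $\Psi L_{PP}\Psi$. The construction keeps $\sum_w\alpha_w\le1$, so $0\le\chi_w\le1$. By (9), $1/2M\le\chi_0\le6n$. All eigenvalues therefore lie in $[N^{-O(1)},N^{O(1)}]$.

Accuracy $\mu$ then costs a factor $O(\log N)$. Truncating the solver, checking its residual and repeating converts its expected time into a bound that holds with high probability. The margin in $L_{PP}\psi\ge\pi/n$ ensures that the computed $\psi$ still gives an SDDM matrix.

*The factors stay bounded.* Old row vectors of $f$ are only copied or averaged, and old column vectors are unchanged. New coordinates have size $N^{O(1)}$, with an exponent independent of the level. The sweep in Lemma 4.1(b) is $N^{O(1)}$-Lipschitz in $\phi$. Hence inexact solves add at most $\mu N^{O(1)}$ to each error bound within a step.

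*The errors are absorbed.* For $u\ne v$ we have $h_v(u)\ge1/2M$, and for $v\in P$ we have $g_P(v,v)\ge1/2M$. Halving $\xi$ therefore absorbs the extra error in Lemma 4.7. For a target $w\in Y$ we set $f(w,w)=0$ exactly.

At a boundary node created by pruning, $\alpha_0\ge1/2M$. After negative coefficients are replaced by zero, the expressions in (S1)–(S3) change by a factor $1\pm\mu N^{O(1)}$ per level. Over $\ell$ levels this factor is $1+o(1)$. The arguments above have constant slack wherever these conditions or a threshold test are used, so their conclusions are unchanged.
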